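\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Distance from Deep Linear Neural Networks\\ to Non-convex Smoothness Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training objective of a deep linear classifier is known to violate the smoothness conditions that bound the Hessian by a power $\rho$ of the gradient norm. We determine how much the objective must be changed, by any means, before such a condition holds. For every depth, width, $\rho$ and non-separable data set, we find the exact order of the smallest change on a ball of radius $R$. For the one-dimensional example of Patel and Varner, the smallest change is polynomial in $R$ for $\rho<2$ and logarithmic for $\rho=2$, while for $\rho>2$ the uniform distance over the whole parameter space is exactly $\frac12\log 2$.
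\end{abstract}

\section{Introduction}\label{sec-intro}

A convergence analysis for non-convex optimization needs some control over how quickly the gradient function changes. Problems from deep learning rarely have a global Lipschitz constant, and a popular replacement lets the local constant grow with the gradient \cite{zhang,chen,li}. We use the formulation of Patel and Varner \cite{pv}.

\begin{definition}[$\rho$-Order Lipschitz Gradient]\label{def-rho}
Let $\rho\ge0$. A differentiable function $g:\R^p\to\R$ belongs to $\cS_\rho$ if there are $C_0,C_1\ge0$ such that every $x$ has an open ball around it on which $\nabla g$ is Lipschitz continuous with constant $C_0+C_1\norm{\nabla g(x)}^\rho$.
\end{definition}

The case $\rho=0$ is global Lipschitz continuity, and $\rho=1$ is $(L_0,L_1)$-smoothness. Gradient descent with a suitable constant step size keeps its classical rate for all $\rho<2$ \cite[Theorem 5.2]{li}.

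Unfortunately, even linear networks fall outside these classes. Patel and Varner \cite[\S5]{pv} give two binary classification problems whose objectives lie in no $\cS_\rho$. The first is
\begin{equation}\label{eqn-scalar}
f(x)=\log\bigl(1+\exp(-x_1x_2\cdots x_N)\bigr)
\end{equation}
with $N=4$. The second is a multi-dimensional network with biases, trained on two points. Further negative results have followed. The case $\rho=1$ fails for two-layer networks even with $\ell_2$ regularization or balanced weights \cite{alimisis}, and there is a $\tanh$ network whose Hessian is bounded by no function of the gradient norm \cite[Proposition 5.2]{flynn}. Positive results have changed the condition, bounding curvature through the loss \cite{alimisis}, through the parameter norm \cite{mu}, or in another metric \cite{flynn}.

These negative results compare the Hessian and the gradient at chosen points. They say nothing about a function $g$ that is merely close to $f$ in value, since a tiny perturbation can change both derivatives completely. One might therefore hope to recover the theory by adding a regularizer, smoothing the objective, or adjusting the loss. Our goal is to find the smallest change that can succeed. Table \ref{table-rates} gives the answer. Each lower bound holds for every $g\in\cS_\rho$, and each upper bound comes from a function $g$ that works for all $R$ at once.

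\begin{table}[ht]
\centering
\caption{The smallest possible order of $\sup_{\norm{x}\le R}|g(x)-f(x)|$ over $g\in\cS_\rho$, for a network with $N$ weight layers. Here $\rho_0=(N-2)/(N-1)$.}
\label{table-rates}
\medskip
\begin{tabular}{lll}\toprule
 & \textbf{Objective (\ref{eqn-scalar}), $N\ge3$} & \textbf{Any width, non-separable data, $N\ge2$}\\
 & (Theorem \ref{result-scalar}) & (Theorem \ref{result-wide})\\ \midrule
$0\le\rho\le\rho_0$ & $R^N$ & $R^N$\\
$\rho_0<\rho<1$ & $R^{(N-1)(2-\rho)}$ & $R^{(N-1)(2-\rho)}$\\
$\rho=1$ & $R^{N-1}$ & $R^{N-1}\log R$\\
$1<\rho<2$ & $R^{(N-1)(2-\rho)}$ & $R^{1+(N-2)/\rho}$\\
$\rho=2$ & $\log R$ & $R^{N/2}$\\
$\rho>2$ & bounded, with infimum $\frac12\log2$ & $R^{1+(N-2)/\rho}$\\ \bottomrule
\end{tabular}
\end{table}

The first column shows exactly how far the counterexample (\ref{eqn-scalar}) can be strengthened. It excludes every $\rho$ after any perturbation of uniform size less than $\frac12\log2$, and this is false for each larger constant. The second column shows that the failure is much more robust on non-separable data. For $N\ge3$, no change of linear growth, such as a smoothed $\ell_1$ penalty, gives a Hessian bounded by any function of the gradient norm. For $N\ge4$, no change of quadratic growth reaches the range $\rho<2$.

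For $\rho=0$, the trade-off between smoothness and uniform error is classical \cite{lasry}; see \cite[\S4]{kornowski} and \cite{samakhoana} for optimality results. We are not aware of corresponding results for $\rho>0$. Here a new effect appears: a large gradient permits a large Hessian, so a good approximation can add steep slopes on purpose.

We fix our terminology (\S\ref{sec-conditions}); give two obstructions to approximation (\S\ref{sec-obstructions}); construct approximations of homogeneous functions (\S\ref{sec-construction}); and apply these tools to deep linear neural networks (\S\ref{sec-networks}).

\section{Smoothness Conditions and Distance}\label{sec-conditions}

Several of our lower bounds hold under a weaker condition than Definition \ref{def-rho}. After enlarging $\ell$, it covers the condition of Li et al.\ \cite[Proposition 3.2]{li}.

\begin{definition}[$\ell$-Smooth]
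Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing. A differentiable function $g$ is $\ell$-smooth if every $x$ has an open ball around it on which $\nabla g$ is Lipschitz continuous with constant $\ell(\norm{\nabla g(x)})$.
\end{definition}

Thus $g\in\cS_\rho$ if and only if $g$ is $\ell$-smooth with $\ell(u)=C(1+u)^\rho$ for some $C$. If $g$ is twice continuously differentiable, this is equivalent to
\begin{equation}\label{eqn-hessian}
\norm{\nabla^2g(x)}\le C(1+\norm{\nabla g(x)})^\rho\quad\forall x
\end{equation}
for some $C$ \cite[Lemma 3]{pv}. If $g$ is $\ell$-smooth and $\gamma$ is a path of speed at most one, then $v(\tau)=\norm{\nabla g(\gamma(\tau))}$ is locally Lipschitz continuous and
\begin{equation}\label{eqn-path}
|v'|\le\ell(v)\quad\text{almost everywhere.}
\end{equation}

Norms are Euclidean or operator norms, and $B(x,t)$ is a closed ball. We write $A\lesssim B$ or $A=O(B)$ for a bound up to a constant factor, and $A\asymp B$ for bounds in both directions. Constants may depend on the network, the data, $\rho$ and $\ell$, but never on the point $x$ or the radius $R$.

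\begin{definition}[Order of the Distance]
Given $f$ and $g$, let $\Delta(R)=\sup_{B(0,R)}|g-f|$. The distance from $f$ to $\cS_\rho$ has order $\Phi(R)$ if every $g\in\cS_\rho$ has $\Delta(R)\gtrsim\Phi(R)$ for all large $R$, and some $g\in\cS_\rho$ has $\Delta(R)\lesssim\Phi(R)$ for all large $R$.
\end{definition}

\section{Obstructions}\label{sec-obstructions}

Roughly, an $\ell$-smooth function can follow neither the foot of a steep wall nor the floor of a narrow valley. In both lemmas below, $f\ge0$, $g$ is $\ell$-smooth, and $E,t>0$ satisfy
\begin{equation}\label{eqn-standing}
f(x_0)\le E\qquad\text{and}\qquad |g-f|\le E\ \text{ on }B(x_0,2t).
\end{equation}
The first lemma is a local, integrated form of \cite[Lemma 3.5]{li}.

\begin{lemma}\label{result-wall}
Let $e$ be a unit vector and $0<s\le t$. Suppose $f(x_0+se)=4E$ and $f\le4E$ on the segment from $x_0$ to $x_0+se$. Then
\[
\int_{6E/t}^{E/s}\frac{u}{\ell(u)}\,du\le6E .
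\]
\end{lemma}
\begin{proof}
We may assume $E/s>6E/t$. The function $g$ increases by at least $E$ along the segment. Hence, some point $x$ of the segment has $\norm{\nabla g(x)}\ge E/s$ and $g(x)\le5E$. Follow $\gamma'=-\nabla g/\norm{\nabla g}$ from $x$ until the first time $T$ at which $v=6E/t$. Up to time $t$, the path stays in $B(x_0,2t)$, where $g\ge-E$, so $g$ can fall by at most $6E$. Therefore $T\le t$ and, by (\ref{eqn-path}),
\[
6E\ge\int_0^Tv\,d\tau\ge\int_0^T\frac{v|v'|}{\ell(v)}\,d\tau\ge\int_{6E/t}^{E/s}\frac{u}{\ell(u)}\,du .\qedhere
\]
\end{proof}

The second lemma combines Ekeland's penalization \cite{ekeland} with the integral of $1/\ell$, which also appears in \cite{tyurin}.

\begin{lemma}\label{result-valley}
There is a point $x\in B(x_0,t)$ such that $f\le3E+Gs$ on $B(x,s)$ whenever
\[
G>\frac{4E}{t}\qquad\text{and}\qquad s\le\min\Bigl\{t,\int_{4E/t}^{G}\frac{du}{\ell(u)}\Bigr\}.
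\]
\end{lemma}
\begin{proof}
Let $x$ minimize $g(\cdot)+(4E/t)\norm{\cdot-x_0}$ over $B(x_0,t)$. This function is at most $2E$ at $x_0$ and at least $3E$ on the boundary. Hence, $x$ is an interior point, $\norm{\nabla g(x)}\le4E/t$, and $g(x)\le2E$. Applying (\ref{eqn-path}) along rays from $x$ gives $\norm{\nabla g}\le G$ on $B(x,s)$. On this ball, $f\le g+E\le3E+Gs$.
\end{proof}

\section{Approximation of Homogeneous Functions}\label{sec-construction}

Let $N\ge2$ and $\rho_0=(N-2)/(N-1)$. The second column of Table \ref{table-rates} is
\[
\Phi_\rho(R)=\begin{cases}
R^N&0\le\rho\le\rho_0,\\
R^{(N-1)(2-\rho)}&\rho_0<\rho<1,\\
R^{N-1}\log R&\rho=1,\\
R^{1+(N-2)/\rho}&\rho>1.
\end{cases}
\]
We show that this error can be achieved using only a scaling symmetry and a Lipschitz bound.

\begin{proposition}\label{result-homogeneous}
Let $p\ge2$, and let $\Lambda$ be a diagonal matrix with positive diagonal. Suppose $F:\R^p\to[0,\infty)$ satisfies $F(e^{t\Lambda}x)=e^{Nt}F(x)$ for all $t$ and $x$, and has Lipschitz constant $O(R^{N-1})$ on $B(0,R)$ for $R\ge1$. For every $\rho\ge0$, there is a smooth $g\in\cS_\rho$ with $\sup_{B(0,R)}|g-F|\lesssim\Phi_\rho(R)$ for $R\ge2$.
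\end{proposition}

We will replace $F$ by a staircase on each dyadic shell, and then join the shells along steep radial slopes. Both steps use the same one-dimensional profile. Fix a smooth $b:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $\epsilon\in(0,1]$, define $J$ and $\theta_\epsilon:\R\to[0,1]$ by
\[
J=J(\epsilon)=\int_0^1\frac{du}{(\epsilon+u)^\rho},\qquad \int_0^{\theta_\epsilon(t)}\frac{du}{(\epsilon+u)^\rho}=J\,b(t).
\]
Then $\theta_\epsilon$ is smooth, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. Differentiating, and noting that $J\ge u(\epsilon+u)^{-\rho}$ for $u\in[0,1]$, we obtain
\begin{equation}\label{eqn-profile}
|\theta_\epsilon'|\lesssim J(\epsilon+\theta_\epsilon)^\rho,\qquad J\gtrsim1,\qquad u\lesssim J(\epsilon+u)^\rho\ \text{ for }0\le u\lesssim1 .
\end{equation}
Throughout this section, constants are independent of $\epsilon$.

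The steps of the staircase must be placed on level sets along which the gradient is not small. For this, we need a uniform version of Sard's theorem.

\begin{lemma}\label{result-sard}
Let $\mathcal U$ be a family of smooth functions on the open ball of radius $2$ in $\R^n$. Suppose that the derivatives of each positive order are uniformly bounded over $\mathcal U$. For every $\delta>0$, there is a $\kappa>0$ such that each $U\in\mathcal U$ has a $c\in[0,\delta]$ with
\[
\dist(U+c,\Z)+\norm{\nabla U}\ge\kappa\quad\text{on }B(0,1).
\]
\end{lemma}
\begin{proof}
Otherwise, take $U_j\in\mathcal U$ for which no $c$ works with $\kappa=1/j$. Subtract integers so that $U_j(0)\in[0,1]$. A subsequence converges locally uniformly, with all derivatives, to a smooth $U$. By Sard's theorem, the critical values of $U$ have measure zero. Thus, for some $c\in[0,\delta]$, the set $\Z-c$ contains no critical value. Then $\dist(U+c,\Z)+\norm{\nabla U}$ has a positive minimum on $B(0,1)$, which contradicts the choice of $U_j$ for large $j$.
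\end{proof}

We pass from balls to the unit sphere $\Sph\subset\R^p$ by perturbing on finitely many families of well-separated balls. This device is due to Donaldson \cite{donaldson}. Derivatives on a sphere are Riemannian.

\begin{lemma}\label{result-sphere}
Let $\varphi:\Sph\to\R$ have Lipschitz constant $L$, and let $\epsilon\in(0,1/4]$. There is a smooth $S:\Sph\to\R$ such that, with constants depending only on $p$, $L$ and $\rho$,
\[
0\le S-\varphi\lesssim\epsilon,\qquad\norm{\nabla S}\lesssim1,\qquad\norm{\nabla^2S}\lesssim\frac{J}{\epsilon}(\epsilon+\norm{\nabla S})^\rho .
\]
\end{lemma}
\begin{proof}
We work on the sphere of radius $1/\epsilon$, with the $L$-Lipschitz function $\tilde\varphi(y)=\varphi(\epsilon y)/\epsilon$. Let $\mathcal V$ be a maximal $1$-separated set for the geodesic distance. The unit balls around its points cover the sphere. By a volume bound and greedy coloring, $\mathcal V$ splits into $5$-separated classes $\mathcal V_1,\ldots,\mathcal V_{n_0}$, with $n_0$ depending only on $p$. Let $b_v(y)=b(\dist(y,v))$ and
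\[
U_0=\sum_{v\in\mathcal V}\tilde\varphi(v)b_v\Big/\sum_{v\in\mathcal V}b_v .
\]
The denominator is at least one, boundedly many terms are non-zero near any point, and the values $\tilde\varphi(v)$ in those terms differ by $O(1)$. Hence, every function $U_0+\sum_vc_vb_v$ with $c_v\in[0,1]$ is within $O(1)$ of $\tilde\varphi$. Moreover, in normal coordinates on balls of radius $2$, all of these functions, over all $\epsilon$ and $\varphi$, form one family to which Lemma \ref{result-sard} applies. In these coordinates, the metric is uniformly comparable to the Euclidean one.

Write $\tau(U)=\dist(U,\Z)+\norm{\nabla U}$. We define $U_j=U_{j-1}+\sum_{v\in\mathcal V_j}c_vb_v$ inductively. Suppose $\tau(U_{j-1})\ge\kappa_{j-1}$ on the unit balls around the points of the earlier classes, with $\kappa_0=1$. The functions $b_v$, $v\in\mathcal V_j$, have disjoint supports. So there is a $\delta_j\in(0,1]$, depending only on $\kappa_{j-1}$, such that any choice of $c_v\in[0,\delta_j]$ changes $\tau$ by at most $\kappa_{j-1}/2$. On the unit ball around $v\in\mathcal V_j$, we have $U_j=U_{j-1}+c_v$, and we choose $c_v$ by Lemma \ref{result-sard}. This gives a constant $\kappa_j>0$ for the next step. After $n_0$ steps, we have a function $U$ with $\tau(U)\ge\kappa$ everywhere, where $\kappa\in(0,1]$ depends only on $p$ and $L$.

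Now define the staircase
\[
A(t)=\frac1I\int_0^t\sum_{k\in\Z}\theta_\epsilon\bigl(4(u-k)/\kappa\bigr)\,du,\qquad I=\int_\R\theta_\epsilon(4u/\kappa)\,du\in[\kappa/2,\kappa].
\]
It is non-decreasing and fixes the integers, so $|A(t)-t|\le1$. At most one summand is non-zero at each point. Hence $A'\lesssim1$, and (\ref{eqn-profile}) gives $A'+|A''|\lesssim J(\epsilon+A')^\rho$. Set $S(\omega)=\epsilon A(U(\omega/\epsilon))+C\epsilon$, with the constant $C$ large enough that $S\ge\varphi$. Wherever $A'(U)\ne0$, we have $\dist(U,\Z)<\kappa/2$, and so $\norm{\nabla U}\ge\kappa/2$. Thus $\norm{\nabla S}\asymp A'(U)$ everywhere. Finally, $\norm{\nabla^2S}\lesssim(A'(U)+|A''(U)|)/\epsilon$, which gives the last bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{result-homogeneous}]
Since $F(0)=0$, we have $F\lesssim R^N$ on $B(0,R)$, and $g=0$ suffices for $\rho\le\rho_0$. Let $\rho>\rho_0$, and put
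\[
R_k=2^k,\qquad M_k=R_k^{N-1},\qquad\epsilon_k=\Phi_\rho(R_k)/R_k^N .
\]
Then $\epsilon_k\to0$, and we use only $k$ so large that $\epsilon_k\le1/10$. These quantities change by bounded factors from $k-1$ to $k$, so we drop their index in estimates. The definition of $\Phi_\rho$ gives
\begin{equation}\label{eqn-balance}
\frac{M\,J(\epsilon)}{\epsilon R}\lesssim M^\rho .
\end{equation}
Indeed, for $\rho<1$, $J\lesssim1$ and $\epsilon R=M^{1-\rho}$. For $\rho=1$, $J\lesssim\log R=\epsilon R$. For $\rho>1$, $J\lesssim\epsilon^{1-\rho}$ and $\epsilon^{-\rho}=RM^{\rho-1}$.

\emph{One shell.} The functions $\varphi_k(\omega)=R_k^{-N}F(R_k\omega)$ on $\Sph$ are non-negative, uniformly bounded and uniformly Lipschitz. Let $S_k$ be given by Lemma \ref{result-sphere} for $\varphi_k$ and $\epsilon_k$. The map $(t,\omega)\mapsto e^{t\Lambda}\omega$ is a diffeomorphism from $\R\times\Sph$ onto $\R^p\setminus\{0\}$, so we may define
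\[
g_k(R_ke^{t\Lambda}\omega)=R_k^Ne^{Nt}S_k(\omega).
\]
The same formula with $\varphi_k$ in place of $S_k$ gives $F$. For $R_k/4\le\norm x\le4R_k$, the pair $(t,\omega)$ lies in a fixed compact set. On this region, therefore,
\[
|g_k-F|\lesssim\epsilon RM,\qquad\ip{\nabla g_k}{\Lambda x}=Ng_k\ge0,\qquad\norm{\nabla g_k}\asymp M(S_k+\norm{\nabla S_k})\lesssim M .
\]
By Lemma \ref{result-sphere}, (\ref{eqn-profile}) and (\ref{eqn-balance}),
\begin{equation}\label{eqn-shell}
\norm{\nabla^2g_k}\lesssim\frac MR\bigl(S_k+\norm{\nabla S_k}+\norm{\nabla^2S_k}\bigr)\lesssim(\epsilon M+\norm{\nabla g_k})^\rho .
\end{equation}

\emph{Joining the shells.} Let $v_k(x)=(\norm x-R_k)/(\epsilon_kR_k)$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. On $\Omega_k=\{\frac34R_k\le\norm x\le\frac32R_k\}$, set
\[
\tilde g=g_{k-1}+\chi(v_k)(g_k-g_{k-1}).
\]
These definitions agree near the common boundaries, so $\tilde g$ is smooth outside a ball. On $\Omega_k$, we have $|\tilde g-F|\lesssim\Phi_\rho(R_k)$ and $\norm{\nabla\tilde g}\le KM_k$ for a constant $K$. Let $g=\tilde g+Q$, where
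\[
Q(x)=\Phi_\rho(\norm x)+(K+1)\sum_j\Phi_\rho(R_j)\int_{-\infty}^{v_j(x)}\theta_{\epsilon_j}(u)\,du .
\]
On $\Omega_k$, the terms with $j>k$ vanish and those with $j<k$ are constant. Since $\Phi_\rho(R)/R$ is non-decreasing, the sum is dominated by a geometric series, and $0\le Q\lesssim\Phi_\rho(R_k)$. This gives the required error.

It remains to check (\ref{eqn-hessian}) on $\Omega_k$. Write $\theta=\theta_{\epsilon_k}(v_k)$ and $\theta'=\theta_{\epsilon_k}'(v_k)$. The vector $\nabla Q$ is a positive multiple of $x$, with $\norm{\nabla Q}\asymp M(\epsilon+\theta)$. By (\ref{eqn-profile}) and (\ref{eqn-balance}),
\begin{equation}\label{eqn-radial}
\norm{\nabla^2Q}\lesssim\frac{M}{\epsilon R}(\epsilon+\theta+|\theta'|)\lesssim\norm{\nabla Q}^\rho .
\end{equation}
There are two cases.
\begin{enumerate}
\item If $|v_k|>1$, then $\tilde g$ is locally $g_{k-1}$ or $g_k$. Hence, $\ip{\nabla g}{\Lambda x}\ge\ip{\nabla Q}{\Lambda x}\gtrsim\norm x\norm{\nabla Q}$. It follows that $\epsilon M\lesssim\norm{\nabla Q}\lesssim\norm{\nabla g}$, and then that $\norm{\nabla\tilde g}\lesssim\norm{\nabla g}$. Now (\ref{eqn-shell}) and (\ref{eqn-radial}) give $\norm{\nabla^2g}\lesssim\norm{\nabla g}^\rho$.
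\item If $|v_k|\le1$, then $\theta=1$, so $\norm{\nabla g}\ge(K+1)M_k-KM_k=M_k$. The terms of $\nabla^2\tilde g$ that contain a derivative of $\chi$ are $O(M/(\epsilon R))$, which is $O(M^\rho)$ by (\ref{eqn-profile}) and (\ref{eqn-balance}). The other terms of $\nabla^2g$ are $O(M^\rho)$ by (\ref{eqn-shell}) and (\ref{eqn-radial}).
\end{enumerate}
Finally, extend $g$ to $\R^p$ by multiplying it by a smooth cut-off that equals one outside a larger ball. This affects only the constants.
\end{proof}

\section{Application to Deep Linear Neural Networks}\label{sec-networks}

We begin with the one-dimensional network, which for $\rho\ge1$ admits a better approximation than Proposition \ref{result-homogeneous} provides. We then turn to networks of arbitrary width, where that proposition is optimal on non-separable data.

\subsection{A One-Dimensional Neural Network}

Write $P(x)=x_1\cdots x_N$. The objective (\ref{eqn-scalar}) lies in $(0,\log2]$ on the orthants where $P>0$, which we call flat. On the other orthants, it is within $\log2$ of $|P|$.

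\begin{theorem}\label{result-scalar}
Let $N\ge3$, and let $f$ be as in (\ref{eqn-scalar}).
\begin{enumerate}
\item For $0\le\rho<2$, the distance from $f$ to $\cS_\rho$ has order $R^{\min\{N,(N-1)(2-\rho)\}}$.
\item The distance from $f$ to $\cS_2$ has order $\log R$.
\item For $\rho>2$, $\inf_{g\in\cS_\rho}\sup_{\R^N}|g-f|=\frac12\log2$. Moreover, $\sup_{\R^N}|g-f|\ge\frac12\log2$ for every $\ell$ and every $\ell$-smooth $g$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the lower bounds in Theorem \ref{result-scalar}]
Let $g\in\cS_\rho$ with $\rho\le2$. Put $E=\max\{1,\Delta(R)\}$, $t=R/4$, $c=1/(2\sqrt N)$ and $x_0=(0,cR,\ldots,cR)$, so that (\ref{eqn-standing}) holds. In the direction $-e_1$, $f$ increases and reaches $4E$ at a distance $s\le4E/(cR)^{N-1}$. If $s>t/12$, then $E\gtrsim R^N$. Otherwise, Lemma \ref{result-wall} applies, and its upper limit $E/s\gtrsim R^{N-1}$ is at least twice its lower limit. For $\rho<2$, this gives $E\gtrsim R^{(N-1)(2-\rho)}$. For $\rho=2$, either $E\ge R$, or the lower limit is at most $24$ and $E\gtrsim\log R$. In each case, $E=\Delta(R)$ for large $R$.

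For the third part, we use a mountain pass argument in the style of \cite{ambrosetti}. Suppose that $g$ is $\ell$-smooth and $E=\sup|g-f|<\frac12\log2$. Move the segment $\{(u,u,R,\ldots,R):|u|\le1\}$ for time $0.9$ by the flow of the locally Lipschitz field $-\nabla g/\max\{1,\norm{\nabla g}\}$. No point moves farther than $0.9$, so the first coordinates of the two endpoints keep their opposite signs. Hence, some trajectory ends with first coordinate zero, where $g\ge\log2-E$. It starts where $P\ge0$, and so where $g\le\log2+E$.

Along this trajectory, $g$ is non-increasing and falls by at most $2E<0.9$. Thus the trajectory contains a point $x$ with
\[
\norm{\nabla g(x)}<1,\qquad|g(x)-\log2|\le E,\qquad x_3,\ldots,x_N\ge R-1 .
\]
Since $f(x)\ge\log2-2E>0$, we have $P(x)\le C$ with $C$ independent of $R$. Let $s=\min\{1,1/\ell(2)\}$. By (\ref{eqn-path}), $\norm{\nabla g}\le2$ on $B(x,s)$, and so $f\le4$ there. Choose $u=\pm s/2$ with $u(x_2-x_1)\le0$. Then
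\[
P(x+ue_1-ue_2)\le C-\tfrac14s^2(R-1)^{N-2}.
\]
As $f\ge-P$ and $N\ge3$, this contradicts $f\le4$ for large $R$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{result-scalar} for $\rho<1$]
For $\rho\le\rho_0$, take $g=0$. Otherwise, let $k=(2-\rho)/(1-\rho)>2$, $q=-P$ and $m=\min_i|x_i|$. Define
\[
g=\Bigl(q^{-1}+\sum_i|x_i|^{-k}\Bigr)^{-1}\ \text{ where }q>0,\qquad g=0\ \text{ elsewhere.}
\]
Where $q>0$, the function $1/g$ is a sum of monomials in the $|x_i|^{-1}$. Hence $\norm{\nabla g}\lesssim g/m$ and $\norm{\nabla^2g}\lesssim g/m^2$. As $g\le m^k$, it follows that $g$ is twice continuously differentiable on $\R^N$. Differentiating in a coordinate with $|x_i|=m$ gives $\norm{\nabla g}\ge g/(Nm)$. Also, $(g/m)^{1-\rho}\le m^{(k-1)(1-\rho)}=m$. Therefore $g/m^2\le(g/m)^\rho$, and (\ref{eqn-hessian}) holds.

On $B(0,R)$, we have $q\le Mm$ with $M=R^{N-1}$. So, where $q>0$,
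\[
0\le q-g\le\min\{q,Nq^2m^{-k}\}\lesssim\min\{Mm,M^2m^{2-k}\}\le M^{2-\rho},
\]
as is seen by comparing $m$ with $M^{1-\rho}$. Since $|f-\max\{q,0\}|\le\log2$, the result follows.
\end{proof}

For $\rho\ge1$, we will lower the flat orthants by very different amounts. This creates a steep slope through every place at which two of them touch, and that slope pays for the curvature there.

Fix $\epsilon_0\in(0,1]$, on which constants may now depend. Let $\beta=\min\{2,1/(\rho-1)\}$, with $\beta=2$ if $\rho=1$. Then $\beta>1$, $\beta=1$ or $\beta<1$ according as $\rho<2$, $\rho=2$ or $\rho>2$. Define the following functions of $x$:
\begin{gather*}
r=(1+\norm x^2)^{1/2},\qquad M=r^{N-1},\qquad\mu=\epsilon_0M^{1-\rho},\qquad a=M^{2-\rho},\\
\zeta_i=\arsinh(x_i/\mu),\qquad\nu_i=\mu\cosh\zeta_i=(x_i^2+\mu^2)^{1/2},\qquad\nu=\min_i\nu_i .
\end{gather*}
Thus $\nu$ is the distance to the coordinate hyperplanes, rounded off at the scale $\mu$. The slope that we want at distance $u$ is $\Gamma(u)=M(\mu/u)^\beta$. Since $\mu\le\nu$ and $\beta(\rho-1)\le1$,
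\begin{equation}\label{eqn-slope}
\Gamma(\nu)^{\rho-1}\ge M^{\rho-1}\mu/\nu=\epsilon_0/\nu .
\end{equation}
The first and second derivatives of $\log\mu$ are $O(1/r)$ and $O(1/r^2)$, and $\nu_i\le r$. Hence,
\begin{equation}\label{eqn-zeta}
\nabla\zeta_i=e_i/\nu_i+O(1/r),\qquad\norm{\nabla^2\zeta_i}\lesssim\nu_i^{-2}.
\end{equation}
To collect error terms, let $Z=a/r$ if $\rho<2$, and $Z=1$ if $\rho\ge2$. In both cases, $a/r\le Z$.

\begin{lemma}\label{result-tilt}
There are a smooth function $T:\R^N\to\R$ and a vector field $V$ such that
\begin{enumerate}
\item $|T|$ is $O(a)$, $O(1+\log r)$ or $O(1)$ according as $\rho<2$, $\rho=2$ or $\rho>2$;
\item $\nabla T=V+O(Z)$ and $\norm{\nabla^2T}\lesssim\Gamma(\nu)^\rho+Z$, and $|\ip Vx|\lesssim a$ if $\rho<2$;
\item $\Gamma(\nu)\lesssim1+\norm V$; and
\item if $P(x)<0$ and $\min_i|\zeta_i|\ge1$, then $x_iV_i\ge0$ for all $i$.
\end{enumerate}
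\end{lemma}
\begin{proof}
Let $\hat m$ be the convolution of $y\mapsto\max_iy_i$ with a smooth probability density supported in $[-\frac14,\frac14]^N$. Then $|\hat m-\max|\le\frac14$, the gradient of $\hat m$ is a probability vector, and its Hessian is bounded. Call $i$ active at $y$ if $y_i\ge\max_jy_j-1$. Near $y$, the function $\hat m$ depends only on the active coordinates.

For each sign vector $s\in\{\pm1\}^N$ with $\prod_is_i=1$, let
\[
D_s=\hat m(-s_1\zeta_1,\ldots,-s_N\zeta_N),\qquad w_s=\mu\cosh D_s,\qquad n_s=-\sum_i(\partial_i\hat m)\frac{s_ie_i}{\nu_i},
\]
where $\partial_i\hat m$ has the same argument as $\hat m$. Each active $i$ has $|D_s+s_i\zeta_i|\le\frac54$, and so $\nu_i\asymp w_s$. Hence $\nu\lesssim w_s\lesssim r$ and, by (\ref{eqn-zeta}),
\[
\nabla D_s=n_s+O(1/r),\qquad\norm{n_s}\asymp1/w_s,\qquad|\ip{n_s}x|\le1,\qquad\norm{\nabla^2D_s}\lesssim w_s^{-2}.
\]
Let $\Psi(D)=\int_0^D(\cosh u)^{1-\beta}du$ and $t_s=a\Psi(D_s)$. Then $|\Psi''|\lesssim\Psi'$ and $a\Psi'(D_s)=w_s\Gamma(w_s)/\epsilon_0$. Let $\sigma$ be the identity if $\rho\le2$, and $\arctan$ if $\rho>2$. With positive constants $K_s$ to be chosen, define
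\[
T=\sum_sK_s\,\sigma(t_s),\qquad V=\sum_sK_sV^s,\qquad V^s=\sigma'(t_s)\,a\Psi'(D_s)\,n_s .
\]

\emph{Parts 1 and 2.} If $\rho<2$, then $\Psi$ and $\Psi'$ are bounded. If $\rho=2$, then $a=1$ and $t_s=D_s=O(1+\log r)$. If $\rho>2$, then $\Gamma(u)=(\epsilon_0/u)^\beta$ and $|\Psi|\lesssim\Psi'$, so
\begin{equation}\label{eqn-ts}
|t_s|\lesssim a\Psi'(D_s)\asymp w_s^{1-\beta}\lesssim r .
\end{equation}
Part 1 and the bound on $\ip Vx$ follow, since $\arctan$ is bounded. In all three cases,
\[
a\Psi'(D_s)/r+|\Psi(D_s)|\bigl(\norm{\nabla a}+\norm{\nabla^2a}\bigr)\lesssim Z .
\]
The chain rule and (\ref{eqn-slope}) now give
\[
\nabla t_s=a\Psi'(D_s)n_s+O(Z),\qquad\norm{\nabla^2t_s}\lesssim\Gamma(w_s)/w_s+Z\lesssim\Gamma(\nu)^\rho+Z .
\]
For $\rho>2$, composing with $\arctan$ adds to the Hessian a term of size at most $\norm{\nabla t_s}^2\lesssim\Gamma(\nu)^2+1\lesssim\Gamma(\nu)^\rho+1$. This proves Part 2.

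\emph{Part 3.} If $\rho>2$ and $\nu>1$, then $\Gamma(\nu)\le1$, so we exclude this case. Sort the numbers $|\zeta_i|$ in increasing order. Let $I$ consist of the indices before the first gap larger than one, or of all indices if there is no such gap. Then $\nu_i\asymp\nu$ for $i\in I$, and $|\zeta_j|>|\zeta_i|+1$ for $i\in I$ and $j\notin I$. Call $s$ adjacent if $s_jx_j>0$ for all $j\notin I$. An adjacent $s$ exists, because a sign in $I$ can be used to make $\prod_is_i=1$.

If $s$ is not adjacent, some $j\notin I$ has $-s_j\zeta_j=|\zeta_j|$. Then no index in $I$ is active, and $V^s$ vanishes on the coordinates in $I$. If $s$ is adjacent, every $j\notin I$ has $-s_j\zeta_j=-|\zeta_j|$ and is inactive. Then $V^s$ is supported on $I$ and $w_s\asymp\nu$. Also $\sigma'(t_s)\asymp1$, by (\ref{eqn-ts}) and $\nu\le1$ when $\rho>2$. Hence,
\[
C^{-1}\Gamma(\nu)\le\norm{V^s}\le C\,\Gamma(\nu)\quad\text{for adjacent }s,
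\]
where $C\ge1$ is independent of $x$ and of the $K_s$. Let the $K_s$ be distinct positive integer powers of $2^{N+1}C^2$. On the coordinates in $I$, the adjacent term with the largest $K_s$ then has at least twice the norm of all other terms together. Thus $\norm V\gtrsim\Gamma(\nu)$.

\emph{Part 4.} Fix $s$. Since $P(x)<0$, some $j$ has $s_jx_j<0$, and so $-s_j\zeta_j\ge1$. Each $i$ with $s_ix_i>0$ has $-s_i\zeta_i\le-1$ and is inactive. Therefore, every non-zero coordinate of $n_s$ has the sign of the same coordinate of $x$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{result-scalar} for $\rho\ge1$]
Let $q=-P$ and $\phi(q)=\log(1+e^q)-\log2$. For $q>0$, we have $0\le\phi\le q$, $\frac12\le\phi'\le1$ and $0\le q\phi''\lesssim1$. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
\[
H=\phi(q)\prod_i\chi(|\zeta_i|)\ \text{ where }q>0,\qquad H=0\ \text{ elsewhere.}
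\]
The function $H$ is smooth, as it vanishes near the coordinate hyperplanes. For $\delta\in(0,1]$, let
\[
g=\tfrac12\log2+H+\delta T+K'a,
\]
where $K'=0$ if $\rho\ge2$, and $K'$ is a large constant if $\rho<2$.

We first estimate $H$. Let $Y$ be its gradient computed with $\mu$ held fixed; then $x_iY_i\ge0$ for all $i$. On the support of $H$, we have $|x_i|\asymp\nu_i$, $0<q\le M\nu$, $\norm{\nabla q}\lesssim q/\nu$ and $\norm{\nabla^2q}\lesssim q/\nu^2$. With (\ref{eqn-zeta}), these give $\norm{\nabla^2H}\lesssim q/\nu^2$. If some $|\zeta_i|\le2$, then $\nu\asymp\mu$, so $q/\nu\lesssim\Gamma(\nu)$ and $\norm{\nabla H-Y}\lesssim q/r\lesssim a/r$. Otherwise, $\nabla H=Y$ and $\norm Y\ge q/(2\nu)$. By (\ref{eqn-slope}), in both cases,
\begin{equation}\label{eqn-hill}
\nabla H=Y+O(Z),\qquad\norm{\nabla^2H}\lesssim\frac{\Gamma(\nu)+\norm Y}{\nu}\lesssim(\Gamma(\nu)+\norm Y)^\rho .
\end{equation}

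We now show that the parts of $\nabla g=Y+\delta V+O(Z)$ do not cancel. By Part 4 of Lemma \ref{result-tilt}, $\ip YV\ge0$, so $\norm{Y+\delta V}\ge\max\{\norm Y,\delta\norm V\}$. Next, $Z\lesssim1+\norm{\nabla g}$. This is clear for $\rho\ge2$. For $\rho<2$, Part 2 and (\ref{eqn-hill}) give
\[
\ip{\nabla g}x\ge-Ca+K'(N-1)(2-\rho)\,a\norm x^2/r^2,
\]
with $C$ independent of $K'$. For large $K'$, the right side is at least $a$ when $\norm x\ge1$, and then $\norm{\nabla g}\ge a/r=Z$. Combining these facts with Part 3,
\[
\norm Y+\Gamma(\nu)+Z\lesssim1+\norm{\nabla g}.
\]
By Part 2 and (\ref{eqn-hill}), $\norm{\nabla^2g}\lesssim(\Gamma(\nu)+\norm Y)^\rho+Z\lesssim(1+\norm{\nabla g})^\rho$. Hence $g\in\cS_\rho$, with a constant depending on $\epsilon_0$ and $\delta$.

Finally, we bound the error. Where $q\le0$, we have $H=0$ and $0<f\le\log2$. Where $q>0$, the difference $f-\log2-H$ lies in $[0,q]$. It vanishes unless $\min_i|x_i|\le\mu\sinh2\le4\mu$, in which case $q\le4M\mu=4\epsilon_0a$. Thus,
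\[
|g-f|\le\tfrac12\log2+4\epsilon_0a+\delta|T|+K'a .
\]
Part 1 of Lemma \ref{result-tilt} gives the claimed orders for $\rho\le2$. For $\rho>2$, we have $a\le1$ and $K'=0$, and $T$ is bounded. Choosing $\epsilon_0$ and then $\delta$ small brings the error arbitrarily close to $\frac12\log2$.
\end{proof}

\subsection{An Arbitrary-Width Neural Network}

Consider now $N\ge2$ layers of arbitrary positive widths, with a scalar output. For an input $z$, let
\[
h_0(z)=z,\qquad h_k(z)=W_kh_{k-1}(z)+b_k,\qquad\eta_z=h_N(z).
\]
The vector $x$ collects all weights and biases. We also allow the network with no biases, in which case we assume that the inputs are non-zero. For data $(z_i,y_i)$ with $y_i\in\{\pm1\}$, the objective is
\begin{equation}\label{eqn-wide}
f(x)=\frac1n\sum_{i=1}^n\log\bigl(1+\exp(-y_i\eta_{z_i})\bigr).
\end{equation}
The data are non-separable if no $x$ gives $y_i\eta_{z_i}>0$ for all $i$.

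\begin{theorem}\label{result-wide}
Let $f$ be as in (\ref{eqn-wide}), and let $\rho\ge0$. For all data, some $g\in\cS_\rho$ has $\Delta(R)\lesssim\Phi_\rho(R)$ for $R\ge2$. If the data are non-separable, then
\begin{enumerate}
\item the distance from $f$ to $\cS_\rho$ has order $\Phi_\rho(R)$; and
\item if $N\ge3$, then $\Delta(R)/R\to\infty$ for every $\ell$ and every $\ell$-smooth $g$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F=\frac1n\sum_i\max\{0,-y_i\eta_{z_i}\}$, so that $0\le f-F\le\log2$. Each $\eta_{z_i}$ is a polynomial in $x$ of degree at most $N$, so $F$ has Lipschitz constant $O(R^{N-1})$ on $B(0,R)$. Multiplying each $W_k$ by $e^t$ and each $b_k$ by $e^{kt}$ multiplies $h_k$ by $e^{kt}$, and so $F$ by $e^{Nt}$; this is the quasi-homogeneity of \cite{kunin}. Proposition \ref{result-homogeneous} gives the upper bound.

Now suppose that the data are non-separable. The network represents every affine function of $z$, or every linear function if there are no biases. So the vectors $(y_i\eta_{z_i})_i$ form a linear subspace that misses the open positive orthant. By Gordan's theorem, there is a non-zero $\lambda\ge0$ with $\sum_i\lambda_iy_i\eta_{z_i}=0$ for all $x$. Choose $j$ with $\lambda_j>0$, and put $z=z_j$. Since $y_i\eta_{z_i}\ge-nf$ for every $i$,
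\begin{equation}\label{eqn-gordan}
f\gtrsim|\eta_z| .
\end{equation}

Define $x_0$ by $W_1z+b_1=c_0Re_1$, with $(W_1,b_1)$ of least norm, and $W_k=c_0Re_1e_1^\intercal$ for $1<k<N$. All other parameters are zero. For a small constant $c_0$, we have $\norm{x_0}\le R/2$, and $f(x_0)=\log2$. Let $M=R^{N-1}$ and $h=h_{N-1}(z)$. As a function of $x$, $h$ has norm $c_0^{N-1}M$ at $x_0$, and Lipschitz constant $O(R^{N-2})$ on $B(0,R)$. Hence $\norm h\gtrsim M$ on $B(x_0,t)$, where $t=c_1R$ for a small constant $c_1\le\frac14$.

At any $x\in B(x_0,t)$, adding $\pm sh^\intercal/\norm h$ to $W_N$ changes $\eta_z$ by $\pm s\norm h$. By (\ref{eqn-gordan}), there is a $c>0$ with
\begin{equation}\label{eqn-narrow}
\max_{B(x,s)}f\ge2cMs\quad\forall x\in B(x_0,t),\ s>0 .
\end{equation}

Let $g$ be $\ell$-smooth and $E=\max\{1,\Delta(R)\}$. Both lower bounds hold at any $R$ for which $E\gtrsim R^N$, so we may assume $4E/t<cM/2$. Apply Lemma \ref{result-valley} with $G=cM$ and the largest permitted $s$. Comparing with (\ref{eqn-narrow}) gives $cMs\le3E$. If $s=t$, then again $E\gtrsim R^N$. Otherwise,
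\begin{equation}\label{eqn-master}
E\gtrsim M\int_{4E/t}^{cM}\frac{du}{\ell(u)} .
\end{equation}
Let $u_0=\max\{1,4E/t\}$, so that $2u_0\le cM$ for large $R$. We evaluate (\ref{eqn-master}) in each case, with $\ell(u)=C(1+u)^\rho$ in the first three.
\begin{enumerate}
\item For $\rho<1$, integrating over $[cM/2,cM]$ gives $E\gtrsim M^{2-\rho}\ge\Phi_\rho(R)$.
\item For $\rho=1$, either $E\ge M\log R$, or $u_0\lesssim M(\log R)/R$. In the latter case, the integral is at least of order $\log R$. In both cases, $E\gtrsim M\log R$.
\item For $\rho>1$, integrating over $[u_0,2u_0]$ gives $E\gtrsim Mu_0^{1-\rho}$. If $u_0=1$, then $E\gtrsim M\ge\Phi_\rho(R)$. Otherwise, $E^\rho\gtrsim MR^{\rho-1}=\Phi_\rho(R)^\rho$.
\item For general $\ell$, the same interval gives $\ell(2u_0)\gtrsim Mu_0/E\gtrsim R^{N-2}$. If $N\ge3$, this forces $u_0\to\infty$, and so $E/R\to\infty$.
\end{enumerate}
In every case, $E=\Delta(R)$ for large $R$.
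\end{proof}

\begin{remark}
The proof also applies with ReLU activations in the hidden layers, which preserve the scaling symmetry, the Lipschitz bounds and the value of $h$ at $x_0$. The upper bound then holds for all data. The lower bounds hold whenever some input occurs with both labels, since this gives (\ref{eqn-gordan}) directly. On such data, the non-differentiable ReLU objective is at the same order of distance from $\cS_\rho$ as the analytic objective (\ref{eqn-wide}).
\end{remark}

The second example of \cite{pv} has separable data, as does (\ref{eqn-scalar}). Nevertheless, its biases create a narrow valley, and no bounded change repairs it.

\begin{proposition}\label{result-bias}
Let $f$ be as in (\ref{eqn-wide}), with biases, $N\ge2$, and the data $(0,-1)$ and $(e_1,+1)$. For every $\ell$ and every $\ell$-smooth $g$, $\Delta(R)\gtrsim\sqrt R$ for all large $R$.
\end{proposition}
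\begin{proof}
Here $2f\ge\max\{\eta_0,0\}+\max\{-\eta_{e_1},0\}\ge|\eta_0|-|\eta_{e_1}-\eta_0|$. Take $x_0$ and $h$ as in the preceding proof with $z=0$, so that $W_1=0$ and $W_N=0$ at $x_0$. Let $E=\max\{1,\Delta(R)\}$; we may assume $E\le\sqrt R$. For large $R$, on $B(x_0,2E)$,
\[
\norm h\gtrsim R^{N-1},\qquad|\eta_{e_1}-\eta_0|=|W_N\cdots W_1e_1|\lesssim E^2R^{N-2}.
\]
Apply Lemma \ref{result-valley} with $t=E$, $G=5$ and $s=\min\{1,1/\ell(5)\}$. It gives a ball $B(x,s)\subset B(x_0,2E)$ on which $f\le3E+5$. Varying $W_N$ as before, we find a point of this ball with $|\eta_0|\gtrsim sR^{N-1}$. Hence $R^{N-1}\lesssim E+E^2R^{N-2}$, and so $E\gtrsim\sqrt R$.
\end{proof}

\section{Conclusion}\label{sec-conclusion}

We measured how far deep linear classifiers are from having a $\rho$-order Lipschitz continuous gradient. For the one-dimensional example of \cite{pv}, a bounded change suffices exactly when $\rho>2$, and the distance is then $\frac12\log2$. For non-separable data, we found the order of the distance at every depth, width and $\rho$, and it is always at least linear in the parameter norm. An analysis that obtains one of these conditions through smoothing or regularization should therefore account for a change in the objective of at least the size in Table \ref{table-rates}.

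Our constructions serve to show that the lower bounds are sharp. Their constants depend on the dimension, and we do not claim that they are cheap to evaluate or that they preserve stationary points. For separable data on general networks, including the one in Proposition \ref{result-bias}, we have not determined the exact order.

\end{document}
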